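# Stability of GB-splines and exponential B-splines: the dependence on the phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the $L_q$ condition number of normalized generalized B-splines of degree $p$ on arbitrary knots, with the same section space on all knot intervals. For hyperbolic GB-splines ($p\ge2$) it is at most $72\,p\,2^p$, whatever the phase. It is at most $C^p$, with $C$ absolute, whenever the section space contains the constants and is the kernel of a constant coefficient operator with real characteristic roots. In this class, for $q\ge2$, the base cannot be smaller than $3$. For trigonometric GB-splines ($p\ge 2$) with phase $\mu$ and mesh size $h<\pi/\mu$ the bound is $C^p/(\pi-\mu h)$, and the order of the pole is exact. Estimates for the Galerkin matrices follow.

## 1. Introduction

This note concerns the stability inequality behind the eigenvalue estimates of Roman [10] for Galerkin matrices with GB-splines. Those estimates complement [11] and extend the polynomial results of [4].

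The constant in [10] is built from a lower bound for the ratio between a GB-spline and the polynomial B-spline with the same knots. For hyperbolic GB-splines with phase $\alpha$ per element, this ratio goes down to $(\alpha/2)^2/\sinh^2(\alpha/2)$ already on uniform knots, so the constant is exponentially small in $\alpha$. Moreover, a pointwise comparison controls only combinations with coefficients of one sign, and we shall not use it. We ask whether the basis really deteriorates when the phase grows.

Let $N_i$ be the normalized B-splines and $\delta_i:=\int N_i$. For $1\le q\le\infty$, let $\kappa_q$ be the least constant such that
$$\kappa_q^{-1}\,\|(\delta_i^{1/q}c_i)\|_{\ell_q}\le\Big\|\sum_i c_iN_i\Big\|_{L_q(\mathbb R)}\le\|(\delta_i^{1/q}c_i)\|_{\ell_q}\tag{1}$$
for all coefficients. The right inequality is Jensen's. For all $q$ and arbitrary knots we prove the following.

* For hyperbolic GB-splines, $\kappa_q\le72\,p\,2^p$ for every phase (Theorem 3.3).
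* For arbitrary real exponents, one of which is zero, $\kappa_q\le C^p$. For $q\ge2$ the supremum over this class is at least $3^{p-1}/p$, so the polynomial growth rate $2^p$ does not extend to it (Theorem 4.4).
* For trigonometric GB-splines with $\mu h<\pi$, $\kappa_q\le C^p/(\pi-\mu h)$, and the order of the pole is exact (Theorem 5.2).

Throughout, $C$ denotes absolute constants, which may change from line to line.

For polynomial splines, independence of the knots is de Boor's theorem [2]. Scherer and Shadrin [12] obtained the bound $(p+1)2^{p+1}$, Zhong [15] improved it to $O(\sqrt p\,\log p\;2^p)$, and the base $2$ is optimal [8]. The usual estimates for Tchebycheffian splines have constants that depend on the weight functions, hence on the exponents [13, Chapter 9], [5]. Splines in tension of order four were treated by Koch and Lyche [6].

Our dual functionals are of the classical type [1, 2], and Lemma 3.1 adapts the key lemma of [12], which rests on an identity of Lee [7]. Control of the exponents comes from three further tools: removal of an exponent together with a knot (Lemma 2.2), a Turán-type inequality (Lemma 3.2), and an extremal property of equispaced points (Lemma 5.1).

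## 2. Preliminaries on generalized B-splines

For a list of numbers $\mathbf b$ put $L_{\mathbf b}:=\prod_{b\in\mathbf b}(D-b)$ and $L^*_{\mathbf b}:=\prod_{b\in\mathbf b}(-D-b)$. Fix $\mathbf a=(a_0,\dots,a_p)$ with $a_0=0$, and let $\mathbf a':=(a_1,\dots,a_p)$. The section space is $\ker L^*_{\mathbf a}$. The knots form a finite nondecreasing sequence with $t_i<t_{i+p+1}$ and largest gap $h$. We consider three cases:

* **(E)** $p\ge1$ and all $a_j$ are real;
* **(H)** $p\ge2$ and $\mathbf a=(0,\dots,0,\mu,-\mu)$ with $\mu>0$, a subcase of (E);
* **(T)** $p\ge2$ and $\mathbf a=(0,\dots,0,\mathrm i\mu,-\mathrm i\mu)$ with $0<\mu h<\pi$.

We recall the standard properties [9, 13]. The $N_i$ are nonnegative, supported on $[t_i,t_{i+p+1}]$, of class $C^{p-r}$ at an $r$-fold knot, and form a local basis. They sum to one once the knot sequence is extended. Away from the knots, they depend continuously on the knots.

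It therefore suffices to prove our upper bounds for simple knots and $q<\infty$, and then pass to the limit. We assume simple knots in those proofs.

### 2.1 Dual functionals

If $\mathbf b$ has $k$ entries and $\mathbf s$ consists of $k$ distinct points, let $\psi_{\mathbf b,\mathbf s}$ be the solution of
$$L_{\mathbf b}\psi=1,\qquad \psi|_{\mathbf s}=0.$$
For $k=0$ it equals $1$. For real $\mathbf b$, a nonzero element of $\ker L_{\mathbf b}$ has at most $k-1$ real zeros, counted with multiplicity. So $\psi_{\mathbf b,\mathbf s}$ is well defined. As it lies in $\ker DL_{\mathbf b}$, it has only the simple zeros $\mathbf s$. Deforming $\mathbf b$ to zero shows that it has the sign of $\prod_j(x-s_j)$. In case (T), the interpolation problems used in this subsection are uniquely solvable by Lemma 5.1.

Put $\psi_i:=\psi_{\mathbf a',(t_{i+1},\dots,t_{i+p})}\in\ker L_{\mathbf a}$, and let $\Pi_i$ be interpolation from $\ker L_{\mathbf a}$ at $t_i,\dots,t_{i+p}$. Let $g$ be the Green's function of $L_{\mathbf a}$ that vanishes on $(-\infty,0)$. Lee's identity takes the form
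$$(\Pi_{i+1}-\Pi_i)\,g(\cdot-x)=N_i(x)\,\psi_i.\tag{2}$$
Indeed, the left side vanishes at $t_{i+1},\dots,t_{i+p}$, so it is a multiple of $\psi_i$, and applying $L_{\mathbf a'}$ gives the factor. As a function of $x$, this factor is a combination of the $g(t_k-x)$ that vanishes outside $[t_i,t_{i+p+1}]$, hence a multiple of $N_i$. The factors telescope to $1$, which fixes the normalization.

By Taylor's formula for $L_{\mathbf a}$, we get for $F\in W^{p+1,\infty}_{\rm loc}$
$$(\Pi_{i+1}-\Pi_i)F=\Big(\int N_i\,L_{\mathbf a}F\Big)\psi_i.\tag{3}$$

A *cutoff on an interval $J$* is a function in $W^{p+1,\infty}$ that equals $0$ to the left of $J$ and $1$ to its right.

**Lemma 2.1.** *Let $w_i>0$. Suppose that for every $i$ there is a cutoff $\chi_i$ on an interval $J_i\subseteq[t_i,t_{i+p+1}]$ such that*
$$\|L_{\mathbf a}(\chi_i\psi_i)\|_\infty\,\max\{|J_i|,(p+1)w_i\}\le\Gamma .$$
*Then $\|(w_i^{1/q}c_i)\|_{\ell_q}\le\Gamma\,\|\sum c_iN_i\|_{L_q}$.*

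*Proof.* We have $\Pi_j(\chi_i\psi_i)=0$ for $j\le i$, and $\Pi_j(\chi_i\psi_i)=\psi_i$ for $j>i$. By (3), the spline $\sigma=\sum c_jN_j$ satisfies $c_i=\int_{J_i}\sigma\,L_{\mathbf a}(\chi_i\psi_i)$. Hölder's inequality gives
$$w_i|c_i|^q\le\frac{\Gamma^q}{p+1}\int_{J_i}|\sigma|^q.$$
Almost every point lies in at most $p+1$ of the $J_i$. ∎

### 2.2 Removing an exponent

Let $\mathbf a$ be real. For $p+1$ distinct points $\mathbf s$, define $m_{\mathbf a}(\mathbf s)$ by $L_{\mathbf a'}\psi_{\mathbf a,\mathbf s}(x)=x-m_{\mathbf a}(\mathbf s)$. If $\mathbf s'$ consists of $p$ points and $x,y\notin\mathbf s'$, then
$$\psi_{\mathbf a,(\mathbf s',x)}-\psi_{\mathbf a,(\mathbf s',y)}=\big(m_{\mathbf a}(\mathbf s',y)-m_{\mathbf a}(\mathbf s',x)\big)\,\psi_{\mathbf a',\mathbf s'}.$$
Evaluating at $y$ and letting $y\to x$ gives
$$\partial_xm_{\mathbf a}(\mathbf s',x)=\frac{\psi'_{\mathbf a,(\mathbf s',x)}(x)}{\psi_{\mathbf a',\mathbf s'}(x)}>0.\tag{4}$$
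Also, (3) with $F=\psi_{\mathbf a,(t_0,\dots,t_p)}$ gives
$$\delta_0=m_{\mathbf a}(t_1,\dots,t_{p+1})-m_{\mathbf a}(t_0,\dots,t_p).\tag{5}$$
Both formulas also hold in degree $0$.

To *remove* an exponent $b\neq0$ means to delete it together with the largest point if $b>0$, or the smallest point if $b<0$. A hat marks the result.

**Lemma 2.2.** *For real exponents the following hold.*

1. *$|\psi_{\mathbf b,\mathbf s}(x)|\le|b|^{-1}|\psi_{\hat{\mathbf b},\hat{\mathbf s}}(x)|$ for $x\le\max\mathbf s$ if $b>0$, and for $x\ge\min\mathbf s$ if $b<0$.*
2. *If $b$ is removed from the exponents and knots of $N_0$, the integral $\hat\delta$ of the resulting B-spline satisfies $\delta_0\le\hat\delta+1/|b|$.*

*Proof.* By reflection we may take $b>0$. The function
$$u:=\psi_{\mathbf b,\mathbf s}+b^{-1}\psi_{\hat{\mathbf b},\hat{\mathbf s}}$$
lies in $\ker L_{\mathbf b}$, vanishes on $\hat{\mathbf s}$, and is positive at $\max\mathbf s$. Hence it has the sign of $\psi_{\hat{\mathbf b},\hat{\mathbf s}}$ everywhere. For $x\le\max\mathbf s$ the function $\psi_{\mathbf b,\mathbf s}$ has the opposite sign, so $|\psi_{\mathbf b,\mathbf s}|+|u|=b^{-1}|\psi_{\hat{\mathbf b},\hat{\mathbf s}}|$. This proves 1.

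For $\mathbf b=\mathbf a$, the function $u$ is a positive multiple of $\psi_{\mathbf a',\hat{\mathbf s}}$. Thus
$$0<L_{\mathbf a'}u=1/b+m_{\hat{\mathbf a}}(\hat{\mathbf s})-m_{\mathbf a}(\mathbf s).$$
By Rolle's theorem, $(D-b)\psi_{\mathbf a,\mathbf s}=\psi_{\hat{\mathbf a},\mathbf z}$ for points $\mathbf z$ interlacing $\mathbf s$. So $m_{\mathbf a}(\mathbf s)=m_{\hat{\mathbf a}}(\mathbf z)\ge m_{\hat{\mathbf a}}(\hat{\mathbf s})$ by (4). We have shown $0\le m_{\mathbf a}(\mathbf s)-m_{\hat{\mathbf a}}(\hat{\mathbf s})\le1/b$, and 2 follows from (5). ∎

### 2.3 A determinant

For $k\ge2$ points, let $E_{\mathbf s}(z):=[s_1,\dots,s_k]\,e^{z\,\cdot}$ be the divided difference of the exponential. By the Hermite–Genocchi formula,
$$E_{\mathbf s}(z)=\frac{z^{k-1}}{(k-1)!}\,\Phi_{\mathbf s}(z),\qquad\Phi_{\mathbf s}(z)=\int e^{zy}\,d\nu(y),\tag{6}$$
where $\nu$ is a probability measure on the convex hull of $\mathbf s$.

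Consider the collocation determinant of $1,x,\dots,x^{k-3},e^{zx},e^{wx}$ at $\mathbf s$. Pass to divided differences in the rows and use $[s_1,\dots,s_{k-1}]e^{z\,\cdot}=E'_{\mathbf s}(z)-s_kE_{\mathbf s}(z)$. The determinant becomes
$$\big(E'_{\mathbf s}(z)E_{\mathbf s}(w)-E_{\mathbf s}(z)E'_{\mathbf s}(w)\big)\prod_{i<j}(s_j-s_i).\tag{7}$$
For $w=-z$ the first factor is
$$W_{\mathbf s}(z):=\frac d{dz}\big(E_{\mathbf s}(z)E_{\mathbf s}(-z)\big),$$
which is invariant under translation of $\mathbf s$. For $\mathbf b=(0,\dots,0,z,-z)$ with $k$ entries we have $L_{\mathbf b}x^{k-2}=-z^2(k-2)!$. So Cramer's rule gives
$$\psi_{\mathbf b,\mathbf s}(x)=-\frac{\prod_j(x-s_j)}{z^2(k-2)!}\,\frac{W_{(\mathbf s,x)}(z)}{W_{\mathbf s}(z)}.\tag{8}$$

## 3. Estimates in the hyperbolic case

In the polynomial case, the main step of [12] bounds products of derivatives of $N_0$ and $\psi_0$ by one. We first extend it. For $S\subseteq\{0,\dots,p\}$, write $L_S$ and $L_S^*$ for the operators with exponents $(a_j)_{j\in S}$.

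**Lemma 3.1.** *In case (E), let $\{0,\dots,p\}$ be the disjoint union of $S$, $T$ and $\{j\}$. If $x$ is not a knot, then $|L_S^*N_0(x)\,L_T\psi_0(x)|\le1$.*

*Proof.* Let $g_1:=L_Sg$, the Green's function of $L_{T\cup\{j\}}$. Applying $L_S^*$ to (2) in the variable $x$ gives
$$L_S^*N_0(x)\,\psi_0=(\Pi_1-\Pi_0)\,g_1(\cdot-x).$$
So it suffices to show that each of the two interpolants $P$ satisfies $0\le L_TP(x)\le1$.

Let $r:=|T|$, $f:=g_1(\cdot-x)-P$ and $Q(y):=e^{-a_j(y-x)}L_TP(y)$. For $y\ne x$,
$$F(y):=e^{-a_j(y-x)}L_Tf(y)=\mathbf 1_{\{y>x\}}-Q(y).$$
Suppose that $Q(x)\notin[0,1]$. Then the two limits of $F$ at $x$ have the same strict sign. Hence Rolle's theorem can be applied $r$ times to the $p+1$ zeros of $f$: at the last step, no extremum lies at the corner $x$. Thus $F$ has at least $p+1-r\ge1$ zeros different from $x$, and in particular $Q$ is not constant.

Between two zeros of $F$ on the same side of $x$, the derivative $Q'$ vanishes. It also vanishes between zeros $y_-<x<y_+$, since $Q(y_-)=0$, $Q(y_+)=1$ and $Q(x)\notin[0,1]$. So $Q'$ has at least $p-r=|S|$ zeros. But $e^{a_jy}Q'(y)$ is a nonzero element of $\ker L_S$, a contradiction. ∎

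We also need a lower bound for the integrals that does not deteriorate with $\mu$.

**Lemma 3.2.** *In case (H), $\delta_0\ge(t_p-t_1)/(4p-2)$. If $t_{p+1}-t_0\le(p-1)/\mu$, then $\delta_0\ge(t_{p+1}-t_0)/(4p-2)$.*

*Proof.* Let $\mathbf s_l$ be $(t_0,\dots,t_{p+1})$ without $t_l$ and $t_{l+1}$. By (5),
$$\delta_0=\sum_{l=0}^p\int_{t_l}^{t_{l+1}}\partial_xm_{\mathbf a}(\mathbf s_l,x)\,dx,$$
and all integrands are positive. It suffices to prove $\partial_xm_{\mathbf a}(\mathbf s,x)\ge1/(4p-2)$ when the $p$ points $\mathbf s$ either lie on both sides of $x$, or all lie within $(p-1)/\mu$ of $x$. We may take $x=0$.

Put $f:=E_{(\mathbf s,0,0)}$, so that $f'=E_{(\mathbf s,0)}$ and $f''=E_{\mathbf s}$. These three functions are positive for $z>0$. Let $\rho_k:=f^{(k+1)}(\mu)/f^{(k)}(\mu)$, and define $\tilde f,\tilde\rho_k$ in the same way from $-\mathbf s$. By (4) and (8),
$$(p-1)\,\partial_xm_{\mathbf a}=\frac{(f\tilde f)'\,(f''\tilde f'')'}{\big((f'\tilde f')'\big)^2}\bigg|_{z=\mu}
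=\rho_1\tilde\rho_1\Big(\frac1{\rho_0}+\frac1{\tilde\rho_0}\Big)\frac{\rho_2+\tilde\rho_2}{(\rho_1+\tilde\rho_1)^2}.\tag{9}$$

We have $f'''\ge0$ on $(0,\mu]$. In the first situation this follows from $f'''=s^+E_{\mathbf s}+E_{\mathbf s\setminus s^+}$, where $s^+:=\max\mathbf s>0$. In the second it follows from $f'''/f''=(p-1)/z+(\log\Phi_{\mathbf s})'$.

Since $(2ff''-f'^2)'=2ff'''$ and $f(0)=f'(0)=0$, we obtain $\rho_0\le2\rho_1$. The same holds for $\tilde f$, so (9) is at least
$$\frac12\,\frac{\rho_2+\tilde\rho_2}{\rho_1+\tilde\rho_1}.$$

The function $\log\Phi_{\mathbf s}$ is convex and $\Phi_{-\mathbf s}(z)=\Phi_{\mathbf s}(-z)$. Therefore $\rho_2+\tilde\rho_2\ge2(p-1)/\mu$. Let $b:=\max\{0,(\log\Phi_{\mathbf s})'(\mu)\}$, so that $b\le\rho_2$. For $0<z\le\mu$, convexity gives
$$\Phi_{\mathbf s}(z)/\Phi_{\mathbf s}(\mu)\ge e^{-b(\mu-z)}\ge(z/\mu)^{\mu b}.$$
Integrating $f''$ over $[0,\mu]$ yields $1/\rho_1\ge\mu/(p+\mu b)$. Thus $\rho_1\le\rho_2+p/\mu$, and likewise $\tilde\rho_1\le\tilde\rho_2+p/\mu$. It follows that
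$$\rho_1+\tilde\rho_1\le\frac{2p-1}{p-1}\,(\rho_2+\tilde\rho_2),$$
so (9) is at least $(p-1)/(4p-2)$. ∎

**Theorem 3.3.** *In case (H), $\kappa_q\le72\,p\,2^p$ for all knots, all $\mu>0$ and all $1\le q\le\infty$.*

*Proof.* We verify the hypothesis of Lemma 2.1 with $w_i=\delta_i$, say for $i=0$. Put $d:=t_p-t_1$ and $\tau:=(p-1)/\mu$. Choose an interval $J\subseteq[t_0,t_{p+1}]$ that contains $[t_1,t_p]$ in its interior and has length $\ell$, as follows:

* if $t_{p+1}-t_0\le\tau$, take $J=[t_0,t_{p+1}]$;
* if $d<\tau<t_{p+1}-t_0$, take $\ell=\tau$;
* if $\tau\le d$, take $\ell\le4pd/(4p-2)$.

Let $\tilde N$ be the GB-spline whose knots are $t_1,\dots,t_p$ and the endpoints of $J$, and let $\tilde\delta$ be its integral. Lemma 3.2 gives $\tilde\delta\ge\ell/(4p)$.

In the first case $\delta_0=\tilde\delta$. In the other two, removing $\mu$ and $-\mu$ leaves the polynomial B-spline with knots $t_1,\dots,t_p$. So Lemma 2.2 gives
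$$\delta_0\le\frac d{p-1}+\frac2\mu\le\frac{3\ell}{p-1}.$$
In all cases, $\max\{\ell,(p+1)\delta_0\}\le36\,p\,\tilde\delta$.

Take $\chi(x):=\tilde\delta^{-1}\int_{-\infty}^x\tilde N$. By Leibniz's rule,
$$L_{\mathbf a}(\chi\psi_0)=\tilde\delta^{-1}\sum_{\emptyset\ne U\subseteq\{0,\dots,p\}}\tilde N^{(|U|-1)}\,L_{U^c}\psi_0 .$$
If $U$ carries at most one nonzero exponent, then $(-D)^{|U|-1}=L^*_{U\setminus\{j\}}$ for a suitable $j\in U$. If it carries both, then $(-D)^{|U|-1}$ is the mean of two such operators. By Lemma 3.1, applied to the knots of $\tilde N$, every term of the sum has modulus at most $1$. Hence $\|L_{\mathbf a}(\chi\psi_0)\|_\infty\le2^{p+1}/\tilde\delta$, and Lemma 2.1 applies with $\Gamma=72\,p\,2^p$. ∎

**Remark 3.4.** The base $2$ is optimal for every $\mu$. With two knots of multiplicity $p+1$ approaching each other, the rescaled basis tends to the Bernstein basis, whose condition number is $2^p$ up to a power of $p$ [8].

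## 4. Estimates for arbitrary real exponents

For general exponents, $(-D)^{|U|-1}$ need not be an average of the operators $L^*_{U\setminus\{j\}}$. Instead, we look for an interval on which $\psi_i$ is small.

**Lemma 4.1.** *In case (E) or (T), suppose that for every $i$ there is an interval $J_i\subseteq[t_i,t_{i+p+1}]$, with midpoint $x_i$ and length $\ell_i>0$, such that*
$$|\psi_i(z)|\le\Gamma\prod_{j=1}^p\big(|a_j|+p/\ell_i\big)^{-1}\qquad(z\in\mathbb C,\ |z-x_i|\le\ell_i/4).$$
*Then $\|(\ell_i^{1/q}c_i)\|_{\ell_q}\le C^p\,\Gamma\,\|\sum c_iN_i\|_{L_q}$.*

*Proof.* Let $v:=8(x-x_i)/\ell_i$. Let $\chi_i$ be the cutoff on $\{|v|\le1\}$ that is proportional there to $\int_{-1}^v(1-y^2)^p\,dy$. This polynomial piece is bounded by $C^p$ for complex $|v|\le2$.

If $B$ denotes the assumed bound for $\psi_i$, Cauchy's estimate gives $|(\chi_i\psi_i)^{(k)}|\le C^pB\,(16p/\ell_i)^k$ for $-1<v<1$ and $k\le p+1$. Therefore
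$$\|L_{\mathbf a}(\chi_i\psi_i)\|_\infty\le C^pB\prod_{j=0}^p\big(|a_j|+16p/\ell_i\big)\le C^p\,\Gamma/\ell_i.$$
Now apply Lemma 2.1 with $w_i=\ell_i$. ∎

The next inequality, which does not depend on the exponents, is in the spirit of Borwein and Erdélyi [3].

**Lemma 4.2.** *Let $\mathbf b$ be real with $k$ entries, and let $u\in\ker L_{\mathbf b}$. If the interval $J$ has midpoint $x_0$, then $|u(z)|\le C^k\max_J|u|$ for complex $|z-x_0|\le|J|/4$.*

*Proof.* By scaling and continuity, we may assume that $J=[-2k,2k]$ and that the $b_j$ are distinct. Fix $|z|\le k$, and let $\varphi(v):=v^{2k+z}(1-v)^{2k-z}$ on $(0,1)$. For $r<k$,
$$\frac{|\varphi^{(r)}(v)|}{r!}\le\sum_{l=0}^r\left|\binom{2k+z}{l}\binom{2k-z}{r-l}\right|\le\binom{6k+r-1}{r}\le2^{7k}.$$
So the polynomial interpolating $\varphi$ at the $k$ points $v_j:=e^{b_j}/(1+e^{b_j})$ has Newton coefficients bounded by $2^{7k}$.

Using $v-v_j=(1-v_j)v-v_j(1-v)$ and $1=v+(1-v)$, write this polynomial as
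$$\sum_{|l|\le2k}\omega_l\,v^{2k+l}(1-v)^{2k-l},\qquad\sum|\omega_l|\le2^{11k+1}.$$
The interpolation conditions read $e^{b_jz}=\sum\omega_le^{b_jl}$. Hence $u(z)=\sum\omega_lu(l)$. ∎

**Lemma 4.3.** *Let $\mathbf b$ be real with $k\le p$ entries of modulus at most $p/\ell$, and let $\mathbf s\subset[0,\ell]$. Then $|\psi_{\mathbf b,\mathbf s}|\le e^{4p}(\ell/p)^k$ on $[0,\ell]$.*

*Proof.* Put $G_k(y):=e^{py/\ell}y^k/k!$, $\psi:=\psi_{\mathbf b,\mathbf s}$ and $s_1:=\min\mathbf s$. For $b\in\mathbf b$,
$$\psi(x)=\int_{s_1}^xe^{b(x-y)}(D-b)\psi(y)\,dy.$$
Here $(D-b)\psi$ is a function of the same type, with $k-1$ zeros interlacing $\mathbf s$. Induction on $k$ first gives $|\psi(x)|\le G_k(\ell-x)$ on $[0,s_1]$. A second induction then gives $|\psi(x)|\le G_k(\ell+x)$ on all of $[0,\ell]$. Finally, $G_k(2\ell)\le e^{4p}(\ell/p)^k$. ∎

**Theorem 4.4.** *In case (E), $\kappa_q\le C^p$ for all knots, all real exponents and all $1\le q\le\infty$. For $q\ge2$, the supremum of $\kappa_q$ over knots and exponents is at least $3^{p-1}/p$.*

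*Proof.* Order the exponents so that $|a_1|\ge\dots\ge|a_p|$, and consider $i=0$. Starting from the knots $t_0,\dots,t_{p+1}$, remove $a_1,a_2,\dots$ in turn. For a zero exponent, delete either end knot. Let $I_r$ be the convex hull of the knots left after $r$ steps, so that $I_0\supset\dots\supset I_p$.

Let $r$ be the largest index in $\{1,\dots,p\}$ with $|a_r|\,|I_r|\ge p$, or $r=0$ if there is none. If $r=p$, let $J:=I_p$ and $\ell:=|J|$. Otherwise put
$$\ell:=\min\{|I_r|,\ p/|a_{r+1}|\}\ge|I_{r+1}|,$$
and choose $J$ of length $\ell$ with $I_{r+1}\subseteq J\subseteq I_r$. In both cases,
$$|a_j|\ge p/\ell\quad(1\le j\le r),\qquad |a_j|\le p/\ell\quad(j>r).$$

Each step deletes from the zeros of $\psi_0$ the point that becomes the new end knot. Since $J\subseteq I_r$, part 1 of Lemma 2.2 applies on $J$ at each of the first $r$ steps. The remaining $p-r$ zeros, if any, lie in $I_{r+1}\subseteq J$. By Lemma 4.3,
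$$\max_J|\psi_0|\le\frac{e^{4p}(\ell/p)^{p-r}}{|a_1\cdots a_r|}\le(2e^4)^p\prod_{j=1}^p\big(|a_j|+p/\ell\big)^{-1}.$$
By Lemma 4.2, the hypothesis of Lemma 4.1 holds with $\Gamma=C^p$.

It remains to compare $\delta_0$ with $\ell$. If $\ell=|I_r|$, part 2 of Lemma 2.2 gives $\delta_0\le|I_r|+r\ell/p\le2\ell$. Otherwise $|a_{r+1}|=p/\ell$, and one more removal gives $\delta_0\le|I_{r+1}|+(r+1)\ell/p\le2\ell$. The upper bound follows.

For the lower bound, take $\mathbf a=(0,1,\dots,1)$ and the two knots $0$ and $R$, each of multiplicity $p+1$. Call the basis $N_0,\dots,N_p$. For $1\le k\le p$, the zeros at the endpoints show that $(N_k+\dots+N_p)'$ is the probability density on $[0,R]$ proportional to $e^{-x}x^{k-1}(R-x)^{p-k}$.

As $R\to\infty$, the basis therefore converges to a basis of the same section space, with $N_k\to e^{-x}x^k/k!$ for $k<p$. By Fatou's lemma, $\liminf\delta_k\ge1$ for these $k$. Consider the Laguerre function
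$$\sigma(x):=e^{-x}\mathcal L_{p-1}(2x)=\sum_{k=0}^{p-1}\binom{p-1}k(-2)^k\,\frac{e^{-x}x^k}{k!}.$$
On $[0,\infty)$ it satisfies $|\sigma|\le1$ and $\int\sigma^2=1/2$ [14, (7.21.3), (5.1.1)]. Hence $\|\sigma\|_{L_q(0,\infty)}\le1$ for $q\ge2$. The moduli of its $p$ coefficients add up to $3^{p-1}$, so one of them is at least $3^{p-1}/p$. ∎

**Remark 4.5.** We do not know whether $3$ is the exact base in case (E).

## 5. Estimates in the trigonometric case

Here $\psi_i$ can be large, because the denominator in (8) can be small. Among points with a given bound on the gaps, the equispaced ones are the worst. The proof uses only Section 2.3.

**Lemma 5.1.** *Let $s_1<\dots<s_k$, $k\ge2$, have gaps at most $h$, and let $0<\alpha:=\mu h<\pi$. Then*
$$|W_{\mathbf s}(\mathrm i\mu)|\ge\frac{2\mu^{2k-3}}{(k-1)!\,(k-2)!}\;\frac{\sin\alpha}{\alpha}\left(\frac{\sin(\alpha/2)}{\alpha/2}\right)^{2k-4},$$
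*with equality when all gaps equal $h$.*

*Proof.* By scaling let $h=1$. Fix $\zeta=\xi+\mathrm i\eta$ with $0<\xi<\pi$, and put $\Lambda:=(D+\eta)^2+\xi^2$. We first show that a real $u\in\ker D^{k-2}\Lambda$ vanishing on $\mathbf s$ is zero.

Let $V$ consist of the continuous functions on $[s_1,s_k]$ that vanish at both ends and lie in $\ker\Lambda^*$ on each gap. Since $\xi<\pi$, such a function is freely determined by its $k-2$ values at the inner points, and has no more sign changes than these values. So no nonzero element of $V$ is orthogonal to all polynomials of degree at most $k-3$. The pairing between these two spaces of dimension $k-2$ is thus nondegenerate.

Integration by parts shows that the polynomial $\Lambda u$ is orthogonal to $V$. Hence $\Lambda u=0$, and $u(s_1)=u(s_2)=0$ gives $u=0$.

Put $F(\zeta):=E_{\mathbf s}(\mathrm i\zeta)$. By (7) with $z=\mathrm i\zeta$ and $w=\bar z$, we have shown that $\operatorname{Re}(F'\overline F)\ne0$ in the strip $0<\xi<\pi$. So $U:=\operatorname{Re}(F'/F)$ is harmonic there. It is positive, because $F'/F\sim(k-1)/\zeta$ at $0$. Compare it with
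$$U_0(\zeta):=\frac{k-1}2\operatorname{Re}\cot\frac\zeta2=\frac{k-1}2\,\frac{\sin\xi}{\cosh\eta-\cos\xi}.$$

The function $U_0$ tends to zero at infinity and at every boundary point other than $0$. Near $0$, the difference $F'/F-\frac{k-1}2\cot\frac\zeta2$ is analytic, and purely imaginary on the imaginary axis. Hence $U-U_0\to0$ at $0$, and the minimum principle gives $U\ge U_0$.

On the real axis $U=(\log|F|)'$. Integrating from $0$ gives
$$|F(\alpha)|\ge\frac{(2\sin(\alpha/2))^{k-1}}{(k-1)!}.$$
The claim follows from $|W_{\mathbf s}(\mathrm i\alpha)|=2|F(\alpha)|^2U(\alpha)$. For unit gaps, both inequalities are equalities. ∎

**Theorem 5.2.** *In case (T), for all $1\le q\le\infty$,*
$$\kappa_q\le\frac{C^p}{\pi-\mu h}.$$
*With this constant, the left inequality in (1) holds even if $\delta_i$ is replaced by $t_{i+p+1}-t_i$. For $\pi/2\le\mu h<\pi$, the supremum of $\kappa_q$ over uniform knot sequences of spacing $h$ is at least $C^{-1}(\pi/2)^p/(\pi-\mu h)$.*

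*Proof.* Let $\alpha:=\mu h$ and $J:=[t_0,t_{p+1}]$, translated so that $J=[-\ell/2,\ell/2]$. Then $\mu\ell\le\pi(p+1)$. For $\mathbf s=(t_1,\dots,t_p)$ and complex $|z|\le\ell/4$, formula (6) gives
$$|W_{(\mathbf s,z)}(\mathrm i\mu)|\le\frac{\mu^{2p-1}(2p+\mu\ell)\,e^{\mu\ell}}{(p!)^2}.$$
By (8) and Lemma 5.1,
$$|\psi_0(z)|\le C^p\,\frac{\ell^p}{p!}\,\frac{\alpha}{\sin\alpha}\le\frac{C^p}{\pi-\alpha}\prod_{j=1}^p\big(|a_j|+p/\ell\big)^{-1}.$$
Lemma 4.1 and $\delta_0\le\ell$ give the upper bounds.

For the lower bound take integer knots. The cardinal GB-spline $N$ is the convolution of $p-1$ unit boxes with the normalized trigonometric hat [11], so
$$|\widehat N(\xi)|=\left|\frac{\sin(\xi/2)}{\xi/2}\right|^{p-1}\frac{\alpha^2}{1-\cos\alpha}\left|\frac{\cos\alpha-\cos\xi}{\xi^2-\alpha^2}\right|.$$
Poisson summation yields
$$\Big|\sum_{i\in\mathbb Z}(-1)^iN(x-i)\Big|\le\sum_{k\text{ odd}}|\widehat N(k\pi)|\le C\,(2/\pi)^p(\pi-\alpha).$$
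Take $c_i=(-1)^i\varphi(i/n)$, with $\varphi$ a fixed tent function. The resulting spline equals $\varphi(x/n)$ times the alternating sum, up to an error $O(1/n)$ supported on a set of length $O(n)$. Let $n\to\infty$ in (1). ∎

## 6. Estimates for the minimal eigenvalues

We return to the setting of [10, 11]: open uniform knots on $[0,1]$ with $n\ge2$ elements, and the GB-splines $N_2,\dots,N_{n+p-1}$ that vanish at both ends. For $\beta\in\mathbb R$ and $\gamma\ge0$, put
$$M:=n\Big[\int N_jN_i\Big],\qquad K:=\frac1n\Big[\int N_j'N_i'\Big],\qquad H:=\Big[\int N_j'N_i\Big],$$
$$A:=nK+\beta H+\frac\gamma nM.$$
Let $\alpha:=\mu/n$. The phase may depend on $n$ in any way, subject to $\alpha<\pi$ in case (T). This covers both the nested and the non-nested spaces. Set
$$c:=\frac1{144^2\,p^3\,4^p}\ \text{ in case (H)},\qquad c:=C^{-p}(\pi-\alpha)^2\ \text{ in case (T)}.$$

**Theorem 6.1.** *For all $p,n\ge2$,*
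$$\lambda_{\min}(M)\ge c,\qquad\lambda_{\min}(K)\ge\frac{\pi^2c}{n^2},\qquad\|A^{-1}\|^{-1}\ge\frac{c\,(\pi^2+\gamma)}n.$$
*The last quantity also bounds from below the modulus of every eigenvalue of $A$. In case (T), for fixed $\alpha\in[\pi/2,\pi)$,*
$$\limsup_{n\to\infty}\lambda_{\min}(M)\le C\,(2/\pi)^{2p}(\pi-\alpha)^2.$$

*Proof.* Each basis function satisfies $t_{i+p}-t_{i+1}\ge1/n$. In case (H), Lemma 3.2 gives $n\delta_i\ge1/(4p)$, and Theorem 3.3 gives the bound for $M$. In case (T), use Theorem 5.2 with the weights $t_{i+p+1}-t_i$. The test vectors from its proof, with $\varphi$ supported inside $(0,1)$, give the last assertion.

The other bounds follow as in [4, 10]. Poincaré's inequality gives $K\ge\pi^2n^{-2}M$. Since $H$ is skew-symmetric, $\operatorname{Re}(\mathbf x^*A\mathbf x)\ge c(\pi^2+\gamma)\|\mathbf x\|^2/n$ for every complex vector $\mathbf x$. ∎

## 7. Conditioning

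Write $\operatorname{cond}X:=\|X\|\,\|X^{-1}\|$ for the spectral condition number.

**Theorem 7.1.** *For all $p,n\ge2$ we have $\operatorname{cond}M\le(p+1)/c$. Moreover, there is $C'$, depending only on $p,\beta,\gamma$, such that*
$$\operatorname{cond}A\le C'(1+\alpha)\,n^2\ \text{ in case (H)},\qquad\operatorname{cond}A\le\frac{C'n^2}{(\pi-\alpha)^2}\ \text{ in case (T)}.$$

*Proof.* By (1), $\|M\|\le n\max\delta_i\le p+1$. Next, every $u$ in the section space with phase $\alpha$ satisfies
$$\int_0^1(u')^2\le C_p(1+\alpha)\max_{[0,1]}u^2,$$
with $C_p$ depending only on $p$.

For $\alpha$ in a bounded range this follows by compactness, since the space has a basis depending continuously on $\alpha\ge0$. For large $\alpha$ in case (H), write $u=P+c_1e^{-\alpha x}+c_2e^{-\alpha(1-x)}$ with $\deg P\le p-2$. The collocation matrix at $0$, $1$ and $p-1$ fixed inner points has a nonsingular limit as $\alpha\to\infty$. So all coefficients are $O(\max|u|)$, and the inequality follows.

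Apply it on each element to $0\le N_i\le1$. As $K$ is banded and positive definite, $\|K\|\le C_p(1+\alpha)$ after enlarging $C_p$. The Cauchy–Schwarz inequality gives $\|H\|^2\le\|M\|\,\|K\|$. Hence $\|A\|\le C'(1+\alpha)n$, and Theorem 6.1 completes the proof. ∎

**Remark 7.2.** The two-dimensional mass matrix of [10, Section 6] is a tensor product of two matrices $M$. In the hyperbolic case, its condition number is therefore bounded in terms of the two degrees alone, for all phases and numbers of elements.

## References

[1] P. J. Barry, de Boor–Fix dual functionals and algorithms for Tchebycheffian B-spline curves, *Constr. Approx.* 12 (1996), 385–408.

[2] C. de Boor, On local linear functionals which vanish at all B-splines but one, in *Theory of Approximation with Applications*, Academic Press, 1976, 120–145.

[3] P. Borwein, T. Erdélyi, A sharp Bernstein-type inequality for exponential sums, *J. Reine Angew. Math.* 476 (1996), 127–141.

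[4] C. Garoni, C. Manni, F. Pelosi, S. Serra-Capizzano, H. Speleers, On the spectrum of stiffness matrices arising from isogeometric analysis, *Numer. Math.* 127 (2014), 751–799.

[5] K. Keryan, M. Passenbrunner, Projection operators onto spaces of Chebyshev splines, arXiv:1807.07161.

[6] P. E. Koch, T. Lyche, Interpolation with exponential B-splines in tension, *Computing Suppl.* 8 (1993), 173–190.

[7] E. T. Y. Lee, Marsden's identity, *Comput. Aided Geom. Design* 13 (1996), 287–305.

[8] T. Lyche, A note on the condition numbers of the B-spline bases, *J. Approx. Theory* 22 (1978), 202–205.

[9] C. Manni, F. Roman, H. Speleers, Generalized B-splines in isogeometric analysis, in *Approximation Theory XV*, Springer, 2017.

[10] F. Roman, Complementary results for the spectral analysis of matrices in Galerkin methods with GB-splines, arXiv:1703.03953.

[11] F. Roman, C. Manni, H. Speleers, Spectral analysis of matrices in Galerkin methods based on generalized B-splines with high smoothness, *Numer. Math.* 135 (2017), 169–216.

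[12] K. Scherer, A. Yu. Shadrin, New upper bound for the B-spline basis condition number II. A proof of de Boor's $2^k$-conjecture, *J. Approx. Theory* 99 (1999), 217–229.

[13] L. L. Schumaker, *Spline Functions: Basic Theory*, 3rd ed., Cambridge University Press, 2007.

[14] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[15] Y. Zhong, An improvement on B-spline basis condition number, arXiv:2606.12270.
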